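# Information Leakage in Index Coding With an Unknown Adversary

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider index coding with a guessing adversary whose side information is unknown to the server. For independent uniform messages, the least leakage rate to one known adversary is $\rho(Q)$, the broadcast rate of the subproblem on the set $Q$ of messages that it lacks. We show that every instance with $n$ messages has one sequence of zero-error codes with leakage rate at most $\sqrt{n\rho(Q)}$ for all $Q$ simultaneously, and that the leading constant $1$ is optimal. For any given family of adversaries, we show that the asymptotic worst-case leakage region is an explicit polyhedron. The worst-case loss relative to the individual optima is a factor of $(k+1)/2$ for $k$ adversaries, $e$ for nested adversaries, and $4/3$ for one adversary together with the compression rate. One code is optimal against all adversaries exactly when the acyclic sets of the side information graph form a series-parallel matroid. The upper bounds hold for every message distribution and any number of guesses. The converses assume uniform messages and subexponentially many guesses, and cover all stochastic, nonlinear codes with vanishing error.

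## I. Introduction

In index coding [1]–[3], one broadcast must deliver messages to several receivers, each of which already holds some of the other messages. Liu, Ong, Yeoh, Sadeghi, Kliewer, and Johnson [4] asked how much this broadcast must help an eavesdropper who holds the messages in a set $P$ and wants to guess those in the complementary set $Q$. For independent uniform messages, they proved that the optimal leakage rate is the broadcast rate $\rho(Q)$ of the subproblem on $Q$.

Their code treats $P$ and $Q$ separately, so the server has to know which messages the adversary holds. The following example shows that this knowledge matters. There are three uniform bits. Receivers 1 and 3 know $X_2$, and receiver 2 knows $X_1$ and $X_3$. The codeword $(X_1\oplus X_2,X_3)$ leaks one bit to an adversary holding $X_3$, but two bits to an adversary holding $X_1$. The codeword $(X_1,X_2\oplus X_3)$ does the opposite. We will see that no code keeps both leakage rates below $3/2$.

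This paper determines how well a single code can do against many possible adversaries. The question includes the tradeoff between leakage and compression, because the compression rate can be treated as the leakage to an adversary who holds nothing. A sufficient condition for the absence of this tradeoff was given in [4], and an example of a tradeoff in a model with non-sensitive messages was given in [5]. Families of possible adversaries are standard in secure index coding [6], [7], where the requirement is perfect secrecy of individual messages or small groups of them.

We prove three results, with all converses under uniform messages and subexponentially many guesses.

1. One code has leakage rate at most $\sqrt{n\rho(Q)}$ for every $Q$. No smaller multiple of this bound holds for all instances (Theorem 1).
2. For a given family of adversaries, the individual optima and the pattern of overlaps define a polyhedron of achievable leakage rates. After scaling, this polyhedron is the limit of the entire achievable region along a sequence of instances with the same pattern and asymptotically proportional optima (Theorem 2). Corollary 1 gives the sharp factors $(k+1)/2$, $e$, and $4/3$.
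3. We characterize the instances in which the server loses nothing by not knowing the adversary (Theorem 3).

The order $\sqrt n$ is familiar from universal set cover [8] and from the approximation of set functions by submodular ones [10]. In particular, applying [9, Theorem 2.3] to $\rho$ gives a partition of the messages whose separate encoding loses a factor of $O(\sqrt{n\log n})$. Lower bounds for partitions do not apply to general index codes, however, and our main task is to obtain sharp converses for all codes.

We start from the polymatroid relaxation of index coding [3], [11]. We then expose the cliques of a suitable instance at random, and show that a code with small total leakage must divide each message among the cliques containing it. In Theorem 1, this step adapts the principle that random conditioning makes most pairs nearly independent [12], [13]. The matching code uses proportional fairness [14]. The calculation of the constant $e$ adapts the analysis of randomized online bidding [15].

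## II. System Model and Problem Formulation

*Notation:* We write $[a]=\{1,\dots,a\}$, with $[0]=\emptyset$, and $x^+=\max\{x,0\}$. The indicator vector of a set $U$ is $\mathbf 1_U$, and braces are dropped from singletons. Entropies and $\log$ are to base $|\mathcal X|$, where $\mathcal X$ is the finite message alphabet and $|\mathcal X|\ge2$. We identify $\mathcal X$ with a cyclic group.

We use the model of [4]. The server holds sequences $X_i^t\in\mathcal X^t$, $i\in[n]$. Receiver $i$ requests $X_i^t$ and holds $X^t_{A_i}$, where $A_i\subseteq[n]\setminus\{i\}$. A code consists of a possibly stochastic encoder with output $Y\in[M]$ and a decoder for each receiver. Its compression rate is $t^{-1}\log M$, and $\mathrm P_{\rm e}$ is the probability that some receiver errs. The messages are *uniform* if all $nt$ symbols are independent and uniform.

The *side information graph* has an arc $i\to j$ whenever $j\in A_i$. A set is *acyclic* if it induces no directed cycle. It is a *clique* if each of its members knows all the others.

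Let $\rho(S)$ be the asymptotically optimal zero-error compression rate of the subproblem with messages $S$ and side information sets $A_i\cap S$. This function is monotone and subadditive, and equals $1$ on nonempty cliques. It is at least the size of any acyclic subset of $S$ [2]. If $S$ contains a directed cycle, then $\rho(S)\le|S|-1$, since on the cycle it suffices to send all but one of the consecutive differences.

**Leakage to several guessing adversaries:** We identify an adversary with the nonempty set $Q$ of messages that it lacks, and put $P=[n]\setminus Q$. It may make $c(t)\ge1$ guesses. Its best success probability from an observation $Z$ is

$$
\mathrm P_{\rm s}(Z)=\mathbb E\Big[\max_{|K|\le c(t)}\Pr\{X_Q^t\in K\mid Z\}\Big],
$$

and the leakage [4], [16] is

$$
L(Q)=\log\frac{\mathrm P_{\rm s}(X_P^t,Y)}{\mathrm P_{\rm s}(X_P^t)} .
$$

A *profile* on a family $\mathcal Q$ of adversaries is a vector $\ell=(\ell(Q),Q\in\mathcal Q)$. We state converses for the first of the following two notions, and constructions for the second.

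- Fix any $c$ with $\log c(t)=o(t)$. The profile is *achievable* if, for uniform messages, some sequence of codes has $\mathrm P_{\rm e}\to0$ and $\limsup_t L(Q)/t\le\ell(Q)$ for all $Q\in\mathcal Q$.
- The profile is *robustly achievable* if some sequence of deterministic zero-error codes has the following property. For each $Q\in\mathcal Q$ and each fixed value of $X_P^t$, the encoder takes at most $|\mathcal X|^{t\ell(Q)+o(t)}$ values.

By [4, Corollary 1], the optimal leakage rate to a single adversary with one guess is $\rho(Q)$ for uniform messages. Allowing $c(t)$ guesses lowers $L(Q)$ by at most $\log c(t)$. Hence every achievable profile satisfies

$$
\ell(Q)\ge\rho(Q). \tag{1}
$$

The *price* of $\mathcal Q$ is the infimum of the numbers $\kappa$ for which $(\kappa\rho(Q),Q\in\mathcal Q)$ is achievable.

**Lemma 1.** *Suppose that at most $M_Q$ codewords can occur with each value of $X_P^t$. Then $L(Q)\le\log M_Q$ for every message distribution and every $c$.*

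*Proof:* We have

$$
\mathrm P_{\rm s}(X_P^t,Y)=\sum_{x_P^t}\sum_y\max_{|K|\le c(t)}\Pr\{X_P^t=x_P^t,\ X_Q^t\in K,\ Y=y\}.
$$

The inner sum has at most $M_Q$ nonzero terms. Dropping the event $Y=y$ from each of them gives the bound $M_Q\mathrm P_{\rm s}(X_P^t)$. ∎

Thus a robustly achievable profile bounds the leakage for all distributions and all guessing capabilities, and in particular is achievable. Its entry $\ell([n])$ bounds the compression rate. In the other direction, $L([n])\le\log M$ for every code, so a lower bound on $\ell([n])$ is also a lower bound on the compression rate.

**Preliminaries on message splitting:** In the next lemma, a fraction $z_a(i)$ of message $i$ is served within the set $S_a$.

**Lemma 2.** *Let $S_1,\dots,S_m\subseteq[n]$. Let $z_a:[n]\to[0,1]$ vanish outside $S_a$, with $\sum_a z_a(i)=1$ for all $i$. The following profile is robustly achievable on the family of all adversaries:*

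$$
\ell(Q)=\min_{\tau_1,\dots,\tau_m\ge0}\ \sum_{a}\Big[\tau_a\rho(S_a)+\sum_{i\in Q}\big(z_a(i)-\tau_a\big)^+\Big]. \tag{2}
$$

*Proof:* For each $a$, the level sets $S_a(u)=\{i:z_a(i)>u\}$, $0\le u<1$, take finitely many values. For each nonempty value $S$, create a block with message set $S$. Its weight $\omega$ is the length of the interval on which $S_a(u)=S$. The blocks containing message $i$ have total weight $\sum_a z_a(i)=1$.

Pad each message with zeros and cut it into pieces, one of length $\lceil\omega t\rceil$ for each block containing it. Encode each block with an optimal deterministic zero-error code for its subproblem. Every receiver then recovers all of its pieces.

Once $X_P^t$ is fixed, the number of values of a block's codeword is bounded both by the size of its code and by the number of values of its pieces in $Q$. The logarithm of the number of values of the whole codeword is therefore at most

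$$
t\sum_a\int_0^1\min\{\rho(S_a),\,|S_a(u)\cap Q|\}\,du+o(t).
$$

Use the first term of the minimum for $u\le\tau_a$ and the second for $u>\tau_a$. The code does not depend on the thresholds, so they may be chosen separately for each $Q$. ∎

**Preliminaries on polymatroids:** A polymatroid is a monotone submodular set function $r$ with $r(\emptyset)=0$. Put

$$
r(A\mid B)=r(A\cup B)-r(B),\qquad I_r(A;B\mid C)=r(A\mid C)-r(A\mid B\cup C).
$$

These quantities obey the same chain rules and basic inequalities as conditional entropy and conditional mutual information. In particular, if $B_1,\dots,B_m$ partition $B$, then

$$
\sum_a r(B_a\mid B\setminus B_a)\le r(B). \tag{3}
$$

A polymatroid on the messages is *admissible* if

$$
r(i\mid B)=1\quad\text{whenever }B\cap(A_i\cup\{i\})=\emptyset. \tag{4}
$$

Admissibility is preserved by averaging over automorphisms of the side information graph.

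**Lemma 3.** *If $\ell$ is achievable on $\mathcal Q$, then some admissible polymatroid satisfies $r(Q)\le\ell(Q)$ for all $Q\in\mathcal Q$.*

*Proof:* For a code of length $t$ and uniform messages, define

$$
r_t(S)=t^{-1}I(X_S^t;Y\mid X^t_{S^c})=|S|-t^{-1}H(X_S^t\mid Y,X^t_{S^c}).
$$

For $i\notin B$, the chain rule gives

$$
r_t(i\mid B)=1-t^{-1}H\big(X_i^t\mid Y,X^t_{(B\cup\{i\})^c}\big).
$$

This lies in $[0,1]$ and does not increase with $B$, so $r_t$ is a polymatroid. If $B$ also avoids $A_i$, it tends to $1$ by Fano's inequality.

The posterior success probability is at least the expected posterior probability of the true value of $X_Q^t$. By Jensen's inequality, this is at least $|\mathcal X|^{-H(X_Q^t\mid Y,X_P^t)}$. The prior success probability is at most $c(t)|\mathcal X|^{-t|Q|}$. Hence

$$
L(Q)\ge t\,r_t(Q)-\log c(t).
$$

Any limit point of the sequence $r_t$ has the required properties. ∎

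## III. Information Leakage to an Unknown Adversary

### A. Leakage Under Arbitrary Side Information

In this subsection, profiles are defined on all nonempty subsets of $[n]$.

**Theorem 1.** *For every instance with $n$ messages, the profile*

$$
\ell(Q)=\sqrt{n\,\rho(Q)} \tag{5}
$$

*is robustly achievable.*

*Conversely, for every $\delta>0$ there are $\eta>0$ and instances with arbitrarily large $n$ and $\rho([n])\le\sqrt n$ that have the following property. Every achievable profile with $\ell([n])\le\eta n$ satisfies*

$$
\ell(Q)\ge(1-\delta)\sqrt n\quad\text{for some }Q\text{ with }\rho(Q)=1. \tag{6}
$$

*In particular, for no constant $\alpha<1$ is $\alpha\sqrt{n\rho(Q)}$ achievable in every instance.*

The last assertion follows from (6) with $\delta<1-\alpha$, because that profile has $\ell([n])\le n^{3/4}$ in these instances. We prove the lower bound first.

*Proof of the lower bound in Theorem 1:* Fix $d\ge2$ and a prime $q\ge d$. The messages are the $n=q^2$ points of $\mathbb F_q^2$. Choose $d$ directions, and consider only the $dq$ lines in these directions. Let $C_1(p),\dots,C_d(p)$ be the lines through $p$. Receiver $p$ knows the other points of these lines. Each line $C$ is a clique, so $\rho(C)=1$ and $\rho([n])\le q$.

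Let $r$ be an admissible polymatroid, put $R=r([n])$, and fix $0<\epsilon<1/2$. We will show that

$$
\sum_C r(C)\ge(d-1)q^2\big[(1-\epsilon)^{d-1}-\epsilon^{d-1}\big]-d^3\epsilon^{-(d+2)}R. \tag{7}
$$

*Step 1: Exposing the lines.* For a set $\mathcal S$ of lines, let $F(\mathcal S)$ be the set of points all of whose $d$ lines belong to $\mathcal S$. For a point $p$, define:

- $W(p)=F(\mathcal S\setminus\{C_1(p),\dots,C_d(p)\})$;
- $D_j(p)$, the set of points of $C_j(p)\setminus\{p\}$ whose other $d-1$ lines all belong to $\mathcal S$;
- $W_J(p)=W(p)\cup\bigcup_{j\in J}D_j(p)$, for $J\subseteq[d]$.

A point other than $p$ lies on at most one line through $p$. Therefore these sets do not depend on which lines through $p$ belong to $\mathcal S$. Moreover, if $J=\{j:C_j(p)\in\mathcal S\}$, then

$$
F(\mathcal S)\setminus\{p\}=W_J(p),\qquad p\in F(\mathcal S)\iff J=[d]. \tag{8}
$$

We omit the argument $p$ when it is clear. The dependence among the lines through $p$ is measured by

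$$
\gamma(p)=\sum_{j'<j}I_r\big(D_j;D_{j'}\mid W_{[j'-1]}\big).
$$

Let $\mathbb E_\theta$ denote expectation when each line belongs to $\mathcal S$ independently with probability $\theta$.

*Step 2: The total dependence is $O(R)$.* Consider the polynomial $\varphi(\theta)=\mathbb E_\theta\,r(F(\mathcal S))$, which takes values in $[0,R]$ on $[0,1]$. Its second derivative is the sum of $\mathbb E_\theta\Delta_{C,C'}$ over ordered pairs of distinct lines. Here $\mathcal S_0=\mathcal S\setminus\{C,C'\}$ and

$$
\begin{aligned}
\Delta_{C,C'}={}&r(F(\mathcal S_0\cup\{C,C'\}))-r(F(\mathcal S_0\cup\{C\}))\\
&-r(F(\mathcal S_0\cup\{C'\}))+r(F(\mathcal S_0)).
\end{aligned}
$$

If $C$ and $C'$ are parallel, the first of these four point sets is the union of the second and third. Submodularity then gives $\Delta_{C,C'}\le0$.

Otherwise $C=C_j(p)$ and $C'=C_{j'}(p)$ for a unique triple $(p,j,j')$. Let $J$ index the lines through $p$ that belong to $\mathcal S_0$. By (8),

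$$
\Delta_{C,C'}=-I_r(D_j;D_{j'}\mid W_J)+\mathbf 1\{|J|=d-2\}\,r(p\mid W_{[d]}).
$$

The set $J$ is independent of $(W,D_1,\dots,D_d)$. It has size $d-2$ with probability $\theta^{d-2}$. For $\theta\in[\epsilon,1-\epsilon]$, it takes each of its possible values with probability at least $\epsilon^{d-2}$. Also, (8) and (3) give

$$
\theta^d\sum_p\mathbb E_\theta\,r(p\mid W_{[d]})=\mathbb E_\theta\sum_{p\in F(\mathcal S)}r\big(p\mid F(\mathcal S)\setminus\{p\}\big)\le R.
$$

Combining these facts, for $0<\theta\le1$ we obtain

$$
\varphi''(\theta)\le\frac{d(d-1)R}{\theta^2}-\epsilon^{d-2}\,\mathbf 1\{\epsilon\le\theta\le1-\epsilon\}\sum_p\mathbb E_\theta\gamma(p).
$$

Multiply by $w(\theta)=\theta^2(1-\theta)^2$ and integrate over $[0,1]$. Both $w$ and $w'$ vanish at the endpoints, and $w''\ge-1$. Hence $\int w\varphi''=\int w''\varphi\ge-R$. Since $w\ge\epsilon^4$ on $[\epsilon,1-\epsilon]$, it follows that

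$$
\int_\epsilon^{1-\epsilon}\sum_p\mathbb E_\theta\gamma(p)\,d\theta\le d^2\epsilon^{-(d+2)}R. \tag{9}
$$

*Step 3: Each point saves about one unit in total.* Fix $\mathcal S$ and $p$. We have

$$
\begin{aligned}
\sum_j\big[1-r(p\mid D_j)\big]
&\overset{(a)}{\le}\sum_j I_r(p;D_j\mid W)\\
&\overset{(b)}{\le}\sum_j\Big[I_r(p;D_j\mid W_{[j-1]})+I_r(D_j;W_{[j-1]}\mid W)\Big]\\
&\overset{(c)}{=}r(p\mid W)-r(p\mid W_{[d]})+\gamma(p)\\
&\le1+\gamma(p).
\end{aligned}\tag{10}
$$

Here (a) holds because $W$ avoids all lines through $p$, so that $r(p\mid W)=1$ by (4). For (b), bound each term by $I_r(D_j;\{p\}\cup W_{[j-1]}\mid W)$ and expand. Equality (c) is the chain rule, applied to each of the two sums.

*Step 4: Summing over the lines.* Let $C$ have direction $j$, and let $C_\sigma$ contain each point of $C$ independently with probability $\sigma$. Then

$$
\frac{d}{d\sigma}\mathbb E\,r(C_\sigma)=\sum_{p\in C}\mathbb E\,r(p\mid C_\sigma\setminus\{p\}).
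$$

Distinct points of $C$ share no other line. Thus $D_j(p)$ has the distribution of $C_\sigma\setminus\{p\}$ with $\sigma=\theta^{d-1}$. Integrating and summing over $C$ gives

$$
\sum_C r(C)=\int_0^1\sum_p\sum_j\mathbb E_\theta\,r(p\mid D_j)\,(d-1)\theta^{d-2}\,d\theta .
$$

The integrand is nonnegative. Restricting the integral to $[\epsilon,1-\epsilon]$ and applying (10) and (9) proves (7).

Now let $\ell$ be achievable with $\ell([n])\le\eta n$, and take $r$ from Lemma 3. Dividing (7) by $dq$, we find a line $C$ with

$$
\frac{\ell(C)}{\sqrt n}\ge\Big(1-\frac1d\Big)\big[(1-\epsilon)^{d-1}-\epsilon^{d-1}\big]-d^2\epsilon^{-(d+2)}\eta .
$$

Choose $d$ large, then $\epsilon$ small, and then $\eta$ small. This gives (6) for every prime $q\ge d$. ∎

*Proof of the upper bound in Theorem 1:* Let $v$ maximize $\prod_i v_i$ over the convex hull of the vectors $\mathbf 1_S/\rho(S)$, $\emptyset\ne S\subseteq[n]$. All its coordinates are positive, and we can write

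$$
v=\sum_S w_S\mathbf 1_S,\qquad w_S\ge0,\qquad\sum_S w_S\rho(S)=1.
$$

The derivative of $\sum_i\ln v_i$ in the direction from $v$ to $\mathbf 1_Q/\rho(Q)$ is nonpositive. Hence

$$
\sum_{i\in Q}\frac1{v_i}\le n\rho(Q)\quad\text{for every nonempty }Q. \tag{11}
$$

Apply Lemma 2 to all nonempty sets $S$, with $z_S(i)=w_S/v_i$ for $i\in S$. For any $\tau>0$, the thresholds $\tau_S=\tau w_S$ give

$$
\ell(Q)\le\tau+\sum_{i\in Q}(1-\tau v_i)^+
\overset{(a)}{\le}\tau+\sum_{i\in Q}\frac1{4\tau v_i}
\overset{(b)}{\le}\tau+\frac{n\rho(Q)}{4\tau}.
$$

Here (a) uses $(1-x)^+\le1/(4x)$ for $x>0$, and (b) uses (11). Taking $\tau=\frac12\sqrt{n\rho(Q)}$ proves (5). ∎

**Remark 1.** Suppose that each adversary in $\mathcal Q$ holds at most $s$ messages, as in the model of [6]. Choose $Q_0\in\mathcal Q$ with the least value of $\rho$. Encode $Q_0$ optimally, and encode the remaining messages, of which there are at most $s$, by Theorem 1. This robustly achieves $\rho(Q)+\sqrt{s\rho(Q)}$ on $\mathcal Q$, a bound that does not involve $n$.

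### B. Leakage Under a Given Family of Adversaries

Consider adversaries $Q_1,\dots,Q_k$, and write $\ell_j=\ell(Q_j)$. The *type* of a message is the set of indices $j$ for which it lies in $Q_j$. The *pattern* $\mathcal T$ is the family of nonempty types that occur. It records which cells of the Venn diagram of $Q_1,\dots,Q_k$ are occupied.

For $b\in(0,\infty)^k$, let $\Pi(\mathcal T,b)$ be the set of $\ell\in\mathbb R^k$ for which there are numbers $x_{T,j}\ge0$, $j\in T\in\mathcal T$, satisfying

$$
\sum_{j\in T}x_{T,j}=1\quad(T\in\mathcal T),\qquad
\ell_i\ge\sum_{j=1}^k b_j\max_{T\in\mathcal T:\ i,j\in T}x_{T,j}\quad(i\in[k]). \tag{12}
$$

An empty maximum is zero. The set $\Pi(\mathcal T,b)$ is the projection of a polyhedron, so it is itself a closed convex polyhedron.

**Theorem 2.** *In every instance with pattern $\mathcal T$ and $\rho(Q_j)\le b_j$ for all $j$, every profile in $\Pi(\mathcal T,b)$ is robustly achievable.*

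*Conversely, let $\mathcal T$ be any family of nonempty sets with union $[k]$, and let $b\in(0,\infty)^k$. There are instances $G_N$, $N\ge1$, with pattern $\mathcal T$ and subproblem rates $\rho_N(Q_j)\le\lceil Nb_j\rceil$, such that:*

1. *If $\ell^{(N)}$ is achievable in $G_N$ and $\ell^{(N)}/N\to\ell\in\mathbb R^k$ along a subsequence, then $\ell\in\Pi(\mathcal T,b)$.*
2. *If some instance with pattern $\mathcal T$ has $\rho(Q_j)=b_j$ for all $j$, then $\rho_N(Q_j)/N\to b_j$ for all $j$.*

*Proof of the lower bound in Theorem 2:* Put $N_j=\lceil Nb_j\rceil$. The messages of $G_N$ are the pairs $(T,a)$ with $T\in\mathcal T$ and $a\in\prod_{j\in T}[N_j]$. The receivers of two distinct messages $(T,a)$ and $(T',a')$ know each other's message exactly when $a_j=a'_j$ for some $j\in T\cap T'$. Let $Q_j=\{(T,a):j\in T\}$. The value of $a_j$ partitions $Q_j$ into $N_j$ cliques, so $\rho_N(Q_j)\le N_j$.

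To prove 1), take $r$ from Lemma 3 for the profile $\ell^{(N)}$. Average it over all permutations of the label sets $[N_1],\dots,[N_k]$. These permutations preserve the instance and each $Q_j$. We may thus assume that $r$ is invariant under them. Its value $R$ on the set of all messages is at most $\sum_j r(Q_j)=O(N)$.

For $s\in\mathbb Z_{\ge0}^k$, let $F_T(s)$ be the set of messages $(T,a)$ with $a_j\le s_j$ for all $j\in T$. Define

$$
F(s)=\bigcup_{T\in\mathcal T}F_T(s),\qquad \xi_{T,j}(s)=r\big(F_T(s+\mathbf 1_j)\mid F(s)\big).
$$

We will obtain the variables in (12) by averaging $\xi_{T,j}$.

*Step 1: The increments sum to almost one or more.* Call $s$ *regular* if $N^{2/3}\le s_j<N_j$ for all $j$. We claim that every regular $s$ satisfies

$$
\sum_{j\in T}\xi_{T,j}(s)\ge1-2^kRN^{-4/3}\quad\text{for all }T\in\mathcal T. \tag{13}
$$

For $U\subseteq T$, let $B_U$ be the set of messages $(T,a)$ with $a_j=s_j+1$ for $j\in U$ and $a_j\le s_j$ for $j\in T\setminus U$. Then $F_T(s+\mathbf 1_U)$ is the disjoint union of the sets $B_{U'}$ with $U'\subseteq U$.

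We can also partition $F_T(s+\mathbf 1_U)$ according to the value of $(a_j,j\in U)$. This partition has $\prod_{j\in U}(s_j+1)$ classes, one of which is $B_U$. Permutations of the sets $[s_j+1]$, $j\in U$, preserve $F_T(s+\mathbf 1_U)$ and act transitively on the classes. All terms of (3) for this partition are therefore equal. For $|U|\ge2$, this gives

$$
r\Big(B_U\ \Big|\ \bigcup_{U'\subsetneq U}B_{U'}\Big)\le RN^{-4/3}. \tag{14}
$$

Consequently,

$$
1\overset{(a)}{=}r(B_T\mid F(s))\le r\big(F_T(s+\mathbf 1_T)\mid F(s)\big)\overset{(b)}{\le}\sum_{j\in T}\xi_{T,j}(s)+2^kRN^{-4/3}.
$$

Here (a) follows from (4), since $B_T$ is a single message that shares no label with any message of $F(s)$. For (b), add the sets $B_U$ to $F(s)$ in order of increasing $|U|$. The set $B_\emptyset$ is already present, $B_{\{j\}}$ contributes at most $\xi_{T,j}(s)$, and (14) bounds the other contributions. This proves (13).

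*Step 2: Averaging.* Let $s(\theta)$ have independent Poisson coordinates with means $\theta b_j$, and set

$$
\bar x_{T,j}=\frac1N\int_0^N\mathbb E\,\xi_{T,j}(s(\theta))\,d\theta .
$$

For fixed $u\in(0,1)$, the ratio $s_j(uN)/N$ tends to $ub_j$ in probability. Hence $s(uN)$ is regular with probability tending to one. Since $\xi_{T,j}\ge0$ and $R=O(N)$, integrating (13) gives

$$
\sum_{j\in T}\bar x_{T,j}\ge1-o(1). \tag{15}
$$

For adversary $i$, put $\psi_i(s)=r(Q_i\cap F(s))$. This function is bounded and nondecreasing, and $\psi_i(0)=0$. If $i,j\in T$, then $F_T(s+\mathbf 1_j)\subseteq Q_i$, so

$$
\psi_i(s+\mathbf 1_j)-\psi_i(s)=r\big(Q_i\cap F(s+\mathbf 1_j)\mid Q_i\cap F(s)\big)\ge\xi_{T,j}(s).
$$

Differentiating the Poisson expectation in $\theta$ now yields

$$
\begin{aligned}
\ell_i^{(N)}\ge r(Q_i)&\ge\mathbb E\,\psi_i(s(N))\\
&=\sum_j b_j\int_0^N\mathbb E\big[\psi_i(s(\theta)+\mathbf 1_j)-\psi_i(s(\theta))\big]\,d\theta\\
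&\ge N\sum_j b_j\max_{T:\ i,j\in T}\bar x_{T,j}.
\end{aligned}
$$

Set $x_{T,j}=\bar x_{T,j}/\sum_{j'\in T}\bar x_{T,j'}$. By (15), these variables show that $(1+o(1))\ell^{(N)}/N\in\Pi(\mathcal T,b)$. The polyhedron is closed, which proves 1).

To prove 2), fix $j$ and encode $Q_j$ and its complement separately in $G_N$. This achieves a profile whose $j$th entry is $\rho_N(Q_j)$ and whose entries are all $O(N)$. After division by $N$, every limit point lies in $\Pi(\mathcal T,b)$. By the upper bound proved next, it is achievable in the instance assumed in 2). Its $j$th entry is then at least $b_j$ by (1). Together with $\rho_N(Q_j)\le N_j$, this proves 2). ∎

*Proof of the upper bound in Theorem 2:* Given variables satisfying (12), apply Lemma 2 with $S_j=Q_j$. Let $z_j$ equal $x_{T,j}$ on the messages of each type $T\ni j$. For adversary $i$, choose $\tau_j=\max_{T:\,i,j\in T}x_{T,j}$. Messages of empty type are assigned to one further set, with threshold zero. All positive-part terms of (2) vanish, and the remaining terms are bounded by (12). ∎

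**Corollary 1.** *The following hold, and each upper bound is robustly achievable.*

1. *The largest price of a family of $k$ adversaries is $(k+1)/2$.*
2. *The supremum of the price over families that are totally ordered by inclusion is $e$.*
3. *The supremum of the price over families of the form $\{Q,[n]\}$ is $4/3$.*
4. *Over instances with $n$ messages, the supremum of the price of the family of all adversaries lies between $\sqrt{n/2}-1/4$ and $\sqrt n$.*

*Proof:* For the upper bounds, put $b_j=\rho(Q_j)$. Assigning each type $T$ to one index $j\in T$ gives a zero-one choice of the variables in (12). By convexity, the expected profile of a random assignment also lies in $\Pi(\mathcal T,b)$.

1) Take independent exponential clocks with rates $b_j^{-2}$, and assign each type to its member whose clock rings first. In (12), adversary $i$ is charged $b_j$ for $j\ne i$ only if clock $j$ rings before clock $i$. Its expected total charge is at most

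$$
b_i+\sum_{j\ne i}\frac{b_jb_i^2}{b_i^2+b_j^2}\le\frac{k+1}2\,b_i .
$$

For the converse, let the messages be the subsets of $[k]$ of size one or two. Two receivers know each other's message when these subsets intersect. Let $Q_i$ consist of the subsets containing $i$, so that $\rho(Q_i)=1$. Suppose that the constant profile $\kappa$ is achievable. Take $r$ from Lemma 3 and average it over the permutations of $[k]$.

Let $\psi(m)$ be the value of $r$ on a set consisting of the message $\{i\}$ and $m$ pairs containing $i$. Then $\psi(0)=1$ and $\psi(k-1)=r(Q_k)\le\kappa$. Let $F_m$ be the set of messages contained in $[m]$. For $1\le m<k$, write $p_m$ for the message $\{m,k\}$. By (4), $r(p_m\mid F_{m-1})=1$. Also, $F_m$ includes $\{m\}$ and $m-1$ pairs containing $m$. Therefore

$$
r(Q_k\mid F_{m-1})-r(Q_k\mid F_m)\ge I_r(p_m;F_m\mid F_{m-1})\ge1-\big[\psi(m)-\psi(m-1)\big].
$$

Applying (4) to the message $\{k\}$ gives $r(Q_k\mid F_{k-1})\ge1$. Summing these inequalities, we obtain

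$$
\psi(k-1)\ge k-\big[\psi(k-1)-1\big],
$$

so $\kappa\ge(k+1)/2$.

2) Let $Q_1\subseteq\dots\subseteq Q_k$. Then $b_1\le\dots\le b_k$, and every nonempty type has the form $T_m=\{m,\dots,k\}$. Choose $U$ uniformly in $[0,1)$. Let $\tau_m$ be the least number of the form $e^{U+z}$, $z\in\mathbb Z$, that is at least $b_m$. Assign $T_m$ to the largest $j$ with $b_j\le\tau_m$, which belongs to $T_m$.

Adversary $i$ is charged for at most one index at each of the levels $\tau_i,\tau_i/e,\tau_i/e^2,\dots$, and each charge is at most its level. The total is at most $e\tau_i/(e-1)$. Since $\mathbb E\tau_i=(e-1)b_i$, the price is at most $e$.

For the converse, take $\mathcal T=\{T_1,\dots,T_k\}$ and $b_j=j+1$. If every nested family has price less than $\kappa$, then Theorem 2 gives $\kappa b\in\Pi(\mathcal T,b)$. Choose $\pi_i\ge0$ with $\sum_{i=m}^k\pi_i=1/m$ for all $m\in[k]$, and put $\mu_m=e\ln\frac{m+1}m$. For nonnegative $y_1,\dots,y_j$, we have

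$$
b_j\sum_i\pi_i\max_{m\le\min\{i,j\}}y_m\ge\sum_{m\le j}\mu_my_m. \tag{16}
$$

By integration over level sets, it suffices to check (16) for zero-one vectors. If the first one is at position $m$, the left side is $(j+1)/m$. The right side is at most $e\ln((j+1)/m)$, and $x\ge e\ln x$ completes the check.

Apply (16) with $y_m=x_{T_m,j}$ and sum over $j$. With (12), this gives

$$
\kappa\Big(1+\sum_{i=1}^k\frac1i\Big)=\kappa\sum_i\pi_ib_i\ge\sum_m\mu_m=e\ln(k+1).
$$

Letting $k\to\infty$ shows that $\kappa\ge e$.

3) The case $Q=[n]$ is trivial. Otherwise put $Q_1=Q$ and $Q_2=[n]$. The pattern is $\{\{1,2\},\{2\}\}$, and (12) reduces to

$$
\ell_1\ge xb_1+(1-x)b_2,\qquad\ell_2\ge xb_1+b_2\qquad\text{for some }x\in[0,1]. \tag{17}
$$

Put $D=b_1^2-b_1b_2+b_2^2$ and $x=b_2(b_2-b_1)/D$. With equality in (17), both $\ell_1/b_1$ and $\ell_2/b_2$ equal $b_2^2/D\le4/3$. Conversely, for $b=(1,2)$, (17) implies $\ell_1+\ell_2\ge4$. Thus $\kappa b\in\Pi(\mathcal T,b)$ forces $\kappa\ge4/3$, and Theorem 2 gives the claim.

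4) The upper bound follows from (5) and $\rho(Q)\ge1$. For the lower bound, take the largest $k$ with $k(k+1)/2\le n$. Use the instance in 1), adding isolated messages to reach $n$. The same argument applies. Since $2n<(k+1)(k+2)<(k+3/2)^2$, we have $(k+1)/2>\sqrt{n/2}-1/4$. ∎

**Remark 2.** The region (17) is the worst-case tradeoff between leakage and compression in the original model of [4] with uniform messages. Take integers $0<b_1<b_2$, which are realized by an instance without side information. Along the instances $G_N$, a code with compression rate $(1+o(1))\rho_N([n])$ has leakage rate at least $(1-o(1))\rho_N([n])$. A code with leakage rate $(1+o(1))\rho_N(Q)$ has compression rate at least $(1-o(1))(\rho_N([n])+\rho_N(Q))$. Optimal compression can therefore multiply the leakage by an arbitrarily large factor, and optimal leakage can nearly double the compression rate. Nevertheless, both can always be kept within a factor of $4/3$ of their optima.

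### C. Leakage Under Series-Parallel Side Information

It remains to determine when equality in (1) is possible for all adversaries at once.

**Theorem 3.** *For any instance, the following are equivalent.*

1. *The profile $\ell(Q)=\rho(Q)$ is achievable on the family of all adversaries.*
2. *The acyclic sets are the independent sets of a matroid.*
3. *The messages can be identified with the edges of a multigraph without a $K_4$ minor so that the acyclic sets are exactly its forests. That is, they form a series-parallel matroid.*

*In this case, the profile is robustly achieved by a scalar linear code with coefficients $0,\pm1$.*

*Proof that 1) implies 2):* Take an admissible $r\le\rho$ from Lemma 3. An acyclic set $B$ can be ordered so that no member knows an earlier one. Hence $r(B)=|B|$ by (4).

Let $B$ be a maximal acyclic subset of $S$. For each $i\in S\setminus B$, the set $B\cup\{i\}$ contains a directed cycle, so

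$$
r(B\cup\{i\})\le\rho(B\cup\{i\})\le|B|.
$$

Thus $r(i\mid B)=0$ for all such $i$, and $r(S)=|B|$ by submodularity. All maximal acyclic subsets of $S$ therefore have the same size, which is the matroid property.

*Proof that 2) implies 3):* A matroid with no minor isomorphic to $U_{2,4}$ or $M(K_4)$ is the cycle matroid of a multigraph without a $K_4$ minor [17]. It suffices to exclude these two minors.

Allow loops in directed graphs, counting them as directed cycles. The class of matroids that arise from acyclic sets is then closed under minors. Deleting an element, or contracting a loop, corresponds to deleting a vertex. To contract a vertex $v$ without a loop, delete it and add an arc $a\to b$ whenever $a\to v\to b$. A set $B$ is acyclic in the new graph exactly when $B\cup\{v\}$ was acyclic in the old one.

We need only show that neither excluded matroid belongs to this class. A circuit induces exactly a directed cycle, since any further arc would create a shorter one. In particular, each member of a circuit has exactly one out-neighbor in that circuit.

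In $U_{2,4}$, every triple is a circuit, so all six pairs are joined by arcs. Some vertex then has two out-neighbors. These three vertices form a circuit, a contradiction.

In $M(K_4)$, label the elements by pairs from $[4]$. Any two of $12,13,14$ lie in a circuit of size three, so they are joined by an arc. The three elements form an acyclic set, so by symmetry we may assume that $12\to13$ and $12\to14$. The circuits $\{12,13,23\}$ and $\{12,14,24\}$ then force $13\to23$ and $14\to24$. The arc between $13$ and $14$ now gives one of them two out-neighbors in the circuit $\{13,23,24,14\}$, a contradiction.

*Proof that 3) implies 1):* Orient the edges of the multigraph arbitrarily. For each vertex, broadcast the sum of the messages on its outgoing edges minus the sum of those on its incoming edges.

Every circuit containing edge $i$ is a directed cycle of the side information graph, and hence meets $A_i$. Deleting $A_i\cup\{i\}$ therefore separates the two ends of $i$. Sum the broadcast symbols over the resulting component that contains the tail of $i$. The sum is $X_i$ plus a signed sum of messages in $A_i$, so receiver $i$ can decode.

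Now fix the messages outside $Q$, and consider the spanning subgraph with edge set $Q$. The sum of the broadcast symbols over each of its components is fixed. Each use of the code therefore takes at most $|\mathcal X|^m$ values, where $m$ is the number of vertices minus the number of components. This $m$ is the size of a largest forest in $Q$. Since that forest is an acyclic set, $m\le\rho(Q)$. ∎

**Remark 3.** All the results remain valid if $L(Q)$ is replaced by $I(X_Q^t;Y\mid X_P^t)$. This quantity is at most $\log M_Q$ in Lemma 1, and equals $t\,r_t(Q)$ in Lemma 3.

**Remark 4.** Theorem 1 determines the best constant in (5), but its converse uses the constraint on $\ell([n])$. The leading constant of the price in Corollary 1, part 4), is not determined here. For non-uniform messages, our upper bounds remain valid, but we do not claim that they are tight. The codes in Theorems 1 and 2 use optimal codes for subproblems, and we do not claim that they can be found efficiently.
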